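# How Many Historical Tasks Does Synthetic-Augmented Inference Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Historical tasks can calibrate how much a confidence set relies on synthetic data. At miscoverage level $\alpha$, guarantees based on counting calibration errors need order $1/\alpha$ tasks or more. We show that far fewer can suffice when the target task has real observations of its own. Consider a Gaussian mean model in which coverage must hold for every task population and length is evaluated under Gaussian simulator bias. Suppose that synthetic data are to supply a share $t$ of the effective sample size. For $t$ below an explicit threshold, the minimum number of historical tasks is $\alpha^{-t+o(1)}$ as $\alpha\to0$, and we find its exact leading constant. Intervals centered at a weighted mean, such as those on the size–weight frontier of Huang and Wang (2026), need at least order $1/\alpha$ tasks for every $t>0$. For an exact simulator we determine the exponent at all shares. It has three phases and tends to $2$ as $t\to1$. Below the threshold, the optimal exponent is attained adaptively by a procedure that reweights the error level. This procedure has finite-sample marginal coverage in any model with task-conditionally valid real-only confidence sets.

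## 1 Introduction

A simulator can shorten a confidence interval only as far as there is evidence that it is accurate. Huang and Wang (2026) obtain such evidence from $J$ historical tasks. They learn a frontier of synthetic sample sizes and weights, and prove that every configuration below it has coverage $1-\alpha$ up to an error of order $J^{-1/2}$. For this error to be comparable with $\alpha$, one needs order $\alpha^{-2}$ tasks. The conformal method of Tan and Zrnic (2026) has no such error, but its synthetic interval is unbounded unless $J+1\ge2/\alpha$.

These requirements are severe when $\alpha$ is small and historical tasks are expensive. They may also look unavoidable, since $J$ tasks cannot rule out a simulator that fails on a fraction $1/J$ of the population. However, the target task has $n$ real observations, and these can expose a failure that the history has missed. This leads to the question of the paper:

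> *How many historical tasks are needed before $n$ real observations and a simulator are worth $n+m$ real observations?*

We call $t=m/(n+m)$ the *synthetic share*. The answer rests on a simple mechanism. A well-designed interval misses a badly simulated task only if two things happen: no such task was seen in the history, and the real data are misleading. The first event contributes a factor of about $1/J$, so the second may have probability about $\alpha J$. In a Gaussian model, relaxing the level from $\alpha$ to $\alpha J$ amounts to a synthetic share of $\log J/\log(1/\alpha)$.

**Main contributions.** We show that this mechanism is optimal up to an explicit share, and describe what replaces it beyond that share.

- For Gaussian means, we bound from below the expected length of every valid procedure, for all $J$, $\alpha$ and task populations. The bound is attained when the simulator is exact and the historical means are observed without noise (Theorem 1).
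- With Gaussian simulator bias and noisy historical tasks, we find the minimum number of tasks as $\alpha\to0$. Below a threshold share it is $\alpha^{-t+o(1)}$, with an exact leading constant. Above the threshold we find the exponent except in one explicit range, and for an exact simulator we find it everywhere (Theorem 2). Weighted-mean intervals need at least order $1/\alpha$ tasks (Proposition 1).
- We give a procedure for general parameters whose coverage bound has no error term, assuming task-conditionally valid real-only sets (Theorem 3). In the Gaussian model it is first-order optimal below the threshold, without knowledge of the simulator's quality (Theorem 4).
- When $\alpha$ is exponentially small in $n$, the same exchange rate between tasks and samples limits inference in every model. It is attained for finite response sets when the simulator is accurate enough (Corollary 1).

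**Related work.** The setting and the use of reference confidence sets follow Huang et al. (2025) and Huang and Wang (2026). Our worst-case reference scores are the pseudo-discrepancies of Iyengar et al. (2025). Tan and Zrnic (2026) use real target data by intersecting two intervals, so their two error levels add, whereas ours multiply. Bashari et al. (2026) use a real-only set at a relaxed level as a guardrail, and their worst-case guarantee is at that relaxed level. Mallick et al. (2026) use observations from the test group in hierarchical conformal prediction, where the target is a future observation. Armstrong et al. (2022) obtain average coverage of latent means as the number of tasks grows.

Several tools are borrowed. Vovk (2025a,b) showed that i.i.d. sampling can improve on conformal prediction by a factor $e$, and the constant in our Lemma 1 is his. The link between expected length and one-sided tests is due to Pratt (1961). Our procedure weights a real-data p-value by a rank-based e-value, in the sense of Ignatiadis et al. (2024). The phases in Theorem 2 come from the sparse-mixture detection boundary (Ingster, 1997; Donoho and Jin, 2004; Cai et al., 2011), and we prove the form that we need. To our knowledge, the resulting task complexity and its separation from weighted-mean calibration are new.

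**Notation.** We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. Define $z(a)$ by $\bar\Phi(z(a))=a$, with $z(a)=-\infty$ for $a\ge1$. Lebesgue measure is $|\cdot|$, and $x_+=\max\{x,0\}$. All procedures and scores are assumed measurable.

## 2 Problem Setup

### 2.1 A Motivating Example

An analyst needs a $99.9\%$ interval for a Gaussian mean and has ten historical tasks whose means are known. The simulator happens to be exact, but the analyst cannot assume this. Learning a weight for the synthetic data barely helps: by Proposition 1, any valid weighted-mean rule has at least $96\%$ of the expected length of the usual interval. By Theorem 1, the best valid procedure has about $58\%$ of that length.

### 2.2 Valid Procedures

A task $\psi$ consists of a real distribution $P_\psi$ in a model $\mathcal P$ and a synthetic distribution $P_\psi^{\rm syn}$. The parameter of interest is $\theta_\psi=\theta(P_\psi)$. Historical tasks $\psi_1,\dots,\psi_J$ and the target task $\psi$ are drawn independently from a population $\Pi$. Given the tasks, we observe $N$ samples from each $P_{\psi_j}$ and a dataset $\mathcal D_n$ of $n$ samples from $P_\psi$, all independent.

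The synthetic distributions are revealed to the procedure. This corresponds to an unlimited simulation budget and only strengthens the lower bounds. The real distributions are seen only through their samples.

**Definition 1 (Validity).** A possibly randomized procedure $\mathcal C$ is *valid* if $\mathbb P(\theta_\psi\in\mathcal C)\ge1-\alpha$ for every population $\Pi$. The probability is over the history, the target task and all samples.

This is the marginal coverage in Corollary 1 of Huang and Wang (2026), with no error term allowed.

### 2.3 The Task Complexity

In the *Gaussian model*, $P_\psi=\mathcal N(\theta_\psi,1)$ and $P^{\rm syn}_\psi=\mathcal N(\mu_\psi,1)$. The simulator's bias is $b_\psi=\theta_\psi-\mu_\psi$. We drop the subscript $\psi$ and write $\bar X$ for the real sample mean of the target task.

For $I\in(0,\infty]$, let $\Pi_I$ be a population in which $b\sim\mathcal N(0,1/I)$ is independent of $\mu$. The case $I=\infty$ is an exact simulator. If $\Pi_I$ were known and $I$ were finite, we could use the posterior interval
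$$
\frac{n\bar X+I\mu}{n+I}\pm\frac{z(\alpha/2)}{\sqrt{n+I}} .
$$
This is a weighted-mean interval with total synthetic weight $I$, so the benchmark favors the size–weight approach. For $m\in(0,I)$, put
$$
w=\frac{z(\alpha/2)}{\sqrt{n+m}},\qquad t=\frac m{n+m}.
$$

**Definition 2 (Task complexity).** $J^*$ is the smallest $J$ for which some valid procedure satisfies $\mathbb E_{\Pi_I}|\mathcal C|\le2w$.

Length is evaluated at $\Pi_I$, but coverage is required at every population, Gaussian or not.

## 3 The Number of Historical Tasks

Let $\kappa_J=(J+1)(1+1/J)^J$, with $\kappa_0=1$. Note that $\kappa_J<e(J+1)$. The first lemma holds in every model.

**Lemma 1 (Changing the target population).** Suppose a valid procedure is run with historical tasks from $\Pi$ and a target task from any other population $\Pi'$. Then its miscoverage is at most $\kappa_J\alpha$.

*Proof.* See Appendix A.1.

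A history of $J$ tasks can therefore relax the level at which the real data are tested by at most a factor $\kappa_J$. This translates into a bound on length.

**Theorem 1 (Finite-sample limit).** In the Gaussian model, every valid procedure satisfies, for every population $\Pi$,
$$
\mathbb E_\Pi|\mathcal C|\ \ge\ \frac2{\sqrt n}\,\mathbb E\big(z(\kappa_J\alpha)+Z\big)_+ .
$$
This holds even if the historical means are observed without noise. In that case some valid procedure attains equality at $\Pi_\infty$.

*Proof.* See Appendix A.2.

We next consider the intervals on a size–weight frontier. A *weighted-mean rule* reports
$$
\frac{n\bar X+W\hat\mu}{n+W}\pm R .
$$
The finite quantities $W\ge0$, $R\ge0$ and $\hat\mu$ may depend on the history, the simulator and the target residuals $X_i-\bar X$, but not on $\bar X$. This includes the augmented CLT intervals of Huang and Wang (2026), with $W=\lambda k$ for any calibrated weight $\lambda$ and size $k$, and with any inflation of the radius.

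**Proposition 1 (Weighted means need order $1/\alpha$ tasks).** In the Gaussian model, let $q=\kappa_J\alpha<1-\alpha$. Every valid weighted-mean rule satisfies, for every $\Pi$,
$$
\mathbb E_\Pi|\mathcal C|\ \ge\ \frac{2(1-q)}{\sqrt n}\,z\Big(\frac{\alpha}{2(1-q)}\Big).
$$
For fixed $t$, expected length at most $2w$ therefore requires $J\ge(1-\sqrt{1-t}-o(1))/(e\alpha)$ as $\alpha\to0$.

*Proof.* See Appendix A.3.

To state the main result, define
$$
M=\Big(\frac1I+\frac1N\Big)^{-1},\qquad h(y)=My^2-N(y-1)^2,\qquad m_1=h\Big(\frac{2N}{2N-M}\Big).
$$
Here $1/M$ is the variance of the observed real–synthetic discrepancy on a historical task. The function $h$ increases from $M$ to $I$ on $[1,N/(N-M))$, where $N/0=\infty$. Hence $M<m_1<I$. For $m\in[M,I)$, let $y_m$ be the solution of $h(y)=m$ in that interval.

**Theorem 2 (Task complexity).** In the Gaussian model, fix finite $n,N\ge1$, $I\in(0,\infty]$ and $m\in(0,I)$, and let $\alpha\to0$.

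1. If $m<M$, then
$$
J^*=(1+o(1))\,\frac{\bar\Phi\big(\sqrt{1-t}\;z(\alpha/2)\big)}{e\,\alpha}=\alpha^{-t+o(1)} .
$$
2. If $M\le m\le m_1$, then $J^*=\alpha^{-My_m^2/(n+m)+o(1)}$.
3. If $m>m_1$, then
$$
2m-\frac{2MN}{2N-M}-o(1)\ \le\ (n+m)\frac{\log J^*}{\log(1/\alpha)}\ \le\ My_m^2+o(1).
$$
When $I=\infty$, the lower bound is attained.

*Proof.* See Appendix A.4.

In the first regime, the answer depends on neither $I$ nor $N$, even in its leading constant. Once $m<M$, a better simulator or larger historical samples save no tasks to first order. A share of one half, for example, needs $\alpha^{-1/2+o(1)}$ tasks when $n<M$.

**Remark 1 (Exact simulator).** For $I=\infty$ we have $M=N$, $m_1=3N$ and $y_m=(m+N)/(2N)$. Theorem 2 then gives
$$
\lim_{\alpha\to0}\frac{\log J^*}{\log(1/\alpha)}=\frac1{n+m}\times
\begin{cases}
m, & m\le N,\\[2pt]
(m+N)^2/(4N), & N\le m\le3N,\\[2pt]
2(m-N), & m\ge3N .
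\end{cases}
$$
The exponent tends to $2$ as $m\to\infty$. So the $\alpha^{-2}$ scale in the guarantee of Huang and Wang (2026) is the correct one in the limit of purely synthetic inference with fixed $N$.

**Remark 2 (The unresolved range).** For finite $I$, we do not determine the exponent on $m_1<m<I$. This range is a fraction $I(I+N)/(I+2N)^2$ of $(0,I)$, or about $2.5\%$ when $I=50$ and $N=500$.

## 4 Weighting the Error Level by Rank

The procedures behind Theorem 2 are tuned to $m$ and to Gaussian noise. We now give one that needs neither. It has three inputs:

- Real-only sets $\mathcal C_a(\mathcal D_n)$ that miss $\theta(P)$ with probability at most $a$ for every $P\in\mathcal P$. We put $\mathcal C_a=\varnothing$ for $a\ge1$.
- For each historical task, a reference set $\mathcal C_j^{\rm ref}$ built from its real data. It must cover $\theta_{\psi_j}$ with probability at least $1-\gamma$ given the task, where $\gamma\in(0,1)$.
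- A score $s(\vartheta,P^{\rm syn})$ that measures how far a parameter value $\vartheta$ is from the simulator's answer.

Let $H_{J+1}=\sum_{i=1}^{J+1}1/i$.

**Algorithm 1 (Rank-weighted confidence set).**

1. For each $j$, compute $R_j=\sup\{s(\vartheta,P^{\rm syn}_{\psi_j}):\vartheta\in\mathcal C_j^{\rm ref}\}$.
2. For each candidate $\vartheta$, compute the rank $\ell(\vartheta)=\#\{j:R_j\ge s(\vartheta,P_\psi^{\rm syn})\}$.
3. For $l=0,\dots,J$, set
$$
a_l=\frac{(1-\gamma)\,\alpha\,(J+1)}{(l+1)H_{J+1}} .
$$
4. Return $\mathcal C=\{\vartheta:\vartheta\in\mathcal C_{a_{\ell(\vartheta)}}(\mathcal D_n)\}$.

A value is tested at a relaxed level when it would imply a simulator error that was rare in the history. The other values pay for this with a slightly stricter level.

**Theorem 3 (Finite-sample coverage).** With the inputs above, Algorithm 1 is valid for every $J$ and $\alpha$. Its miscoverage conditional on any target task is at most $a_0$, even under arbitrary distribution shift. Both statements remain true if each $P^{\rm syn}$ is replaced by a synthetic sample of a common size, drawn independently of the real data given the task.

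*Proof.* See Appendix A.5.

**Theorem 4 (Adaptive optimality).** In the Gaussian model, run Algorithm 1 with $s=|\vartheta-\mu|$, fixed $\gamma$, and the usual two-sided $z$-intervals as real-only and reference sets. Fix $n$, $N$ and a population satisfying $\mathbb E e^{xb}\le e^{x^2/(2I)}$ for all real $x$. If $\alpha\to0$ and $J=\alpha^{-\beta+o(1)}$ with $0<\beta<\infty$, then
$$
\mathbb E_\Pi|\mathcal C|\le(1+o(1))\,2z(\alpha/2)\sqrt{\frac{1-t^*}{n}},\qquad t^*=\min\Big\{\beta,\frac M{n+M}\Big\}.
$$
When $\beta\le M/(n+M)$, every valid procedure has expected length under $\Pi$ at least $1-o(1)$ times this bound.

*Proof.* See Appendix A.6.

The relation between $J=\alpha^{-\beta}$ tasks and $n/(1-\beta)$ samples extends beyond Gaussian means. The last result expresses it through the parameter values that a confidence set can exclude.

**Corollary 1 (General models).** Fix $\Pi$, $c>0$ and $\beta\in[0,1)$. Let $n\to\infty$, $\alpha=e^{-cn}$ and $J=\lfloor\alpha^{-\beta}\rfloor$. The size $N$ may depend on $n$.

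1. In any model, let $Q_\psi\in\mathcal P$ satisfy $\mathrm{KL}(P_\psi\|Q_\psi)<(1-\beta)c$ almost surely. Every valid procedure contains $\theta(Q_\psi)$ with probability tending to one.
2. Suppose responses take $d$ values, $\mathcal P$ is the simplex, and $\theta$ is a continuous map into a metric space. With $\hat P_n$ the empirical distribution, use Hoeffding's (1965) likelihood-ratio sets
$$
\mathcal C_a=\{\theta(Q):n\,\mathrm{KL}(\hat P_n\|Q)\le\log(1/a)+d\log(n+1)\}.
$$
Let $\vartheta_\psi$ satisfy $\inf_{Q:\theta(Q)=\vartheta_\psi}\mathrm{KL}(P_\psi\|Q)>(1-\beta)c$ almost surely. Suppose also that its score exceeds $\max_jR_j$ with probability tending to one. Then Algorithm 1 excludes $\vartheta_\psi$ with probability tending to one.

*Proof.* See Appendix A.7.

The cutoff $(1-\beta)c$ is the one that real-only inference at level $\alpha$ has with $n/(1-\beta)$ observations.

## 5 Discussion

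In the Gaussian model, the $1/\alpha$ requirement on historical tasks comes from using a weighted mean, whose error grows with the simulator's bias. A procedure that lets the real data overrule the simulator needs only $\alpha^{-t+o(1)}$ tasks when $m<M$, and no valid procedure needs fewer. Theorems 1 and 3 and the length bound in Proposition 1 are finite-sample statements. The other results concern small $\alpha$, and we have not optimized Algorithm 1 for moderate levels. Two questions remain open: the exponent in the range of Remark 2, and the leading constant for $m\ge M$.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Apply validity to the mixture $\frac J{J+1}\Pi+\frac1{J+1}\Pi'$. With probability $1/\kappa_J$, all historical tasks come from the first component and the target comes from the second. The miscoverage conditional on this event is therefore at most $\kappa_J\alpha$. ∎

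### A.2 Proof of Theorem 1

Put $a=\kappa_J\alpha$. If $a\ge1$, the lower bound is zero, so assume $a<1$. Draw the history and $\psi$ from $\Pi$, fix $u\in\mathbb R$, and let $A=\{\theta+u\notin\mathcal C\}$.

If the target's real samples are instead drawn from $\mathcal N(\theta+u,1)$, Lemma 1 gives $\mathbb P(A)\le a$. Thus $A$ is a level-$a$ test of mean $u$ against mean $0$ for the variables $X_i-\theta$. The history and $\psi$ are independent of these variables and have the same law under both hypotheses. By the Neyman–Pearson lemma,
$$
\mathbb P_\Pi(\theta+u\in\mathcal C)\ge\Phi\big(z(a)-\sqrt n|u|\big).
$$
Integrating over $u$ proves the lower bound.

Now suppose the historical biases are observed. If any is nonzero, report $\mathbb R$. Otherwise report
$$
\big[\min\{\mu,\bar X-r\},\ \max\{\mu,\bar X+r\}\big],\qquad r=z(a)/\sqrt n,
$$
which is $\{\mu\}$ when $a\ge1$. This interval never misses when $b=0$, and misses with probability at most $a$ otherwise. With $\eta=\Pi(b\ne0)$, the miscoverage is at most $a\eta(1-\eta)^J\le a/\kappa_J=\alpha$. Under $\Pi_\infty$ the expected length is $2\mathbb E(r+Z/\sqrt n)_+$, which equals the lower bound. ∎

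### A.3 Proof of Proposition 1

Shift the target's real distribution by $u$. The joint law of $(W,R,\hat\mu)$ and the sampling error of $\bar X$ does not change. On $\{W>0\}$, the interval misses for all large $u$. Lemma 1 and Fatou's lemma give $q':=\mathbb P_\Pi(W>0)\le q$.

The error $\bar X-\theta$ is independent of $(W,R)$. Validity therefore implies
$$
(1-q')\,\mathbb E\big[2\bar\Phi(\sqrt nR)\mid W=0\big]\le\alpha .
$$
Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, Jensen's inequality gives $\sqrt n\,\mathbb E[R\mid W=0]\ge z\big(\alpha/(2(1-q'))\big)$. Multiply by $2(1-q')/\sqrt n$. The resulting bound decreases in $q'$, which proves the first claim.

If $q\le1-\sqrt{1-t}-\varepsilon$ for a fixed $\varepsilon>0$, the bound is at least $(\sqrt{1-t}+\varepsilon-o(1))\,2z(\alpha/2)/\sqrt n$. This exceeds $2w$ for small $\alpha$, and the second claim follows from $\kappa_J<e(J+1)$. ∎

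### A.4 Proof of Theorem 2

Let $L=w^2/2\to\infty$. For fixed $x\ge0$,
$$
\bar\Phi(xw)=e^{-(x^2+o(1))L},\qquad\text{and in particular}\qquad\alpha=e^{-(n+m+o(1))L}. \tag{1}
$$
Let $Y_j$ be the real sample mean minus the synthetic mean on historical task $j$, and let $D=\bar X-\mu$. Under $\Pi_I$, we have $Y_j\sim\mathcal N(0,1/M)$ and $D\sim\mathcal N(0,1/n+1/I)$.

#### Upper bounds

Fix $\delta,\varepsilon\in(0,1)$ and put
$$
u=(1-\delta)w,\qquad r=w-w^{-2},\qquad a=\bar\Phi(\sqrt n\,r).
$$
Then $a=(1+o(1))\bar\Phi(\sqrt n\,w)$ and $a/\alpha=e^{(m+o(1))L}$.

Let $G$ be an event determined by $Y_1,\dots,Y_J$, which we call the gate. On $G$, report
$$
\big[\min\{\mu-u,\bar X-r\},\ \max\{\mu+u,\bar X+r\}\big].
$$
Off $G$, report $\bar X\pm z(\varepsilon\alpha/2)/\sqrt n$.

**Claim 1.** For any population with $\eta=\Pi(|b|>u)$, the miscoverage is at most $\varepsilon\alpha+a\eta\,\mathbb P_\Pi(G)$. If $\mathbb P_{\Pi_I}(G^c)\le e^{-cL}$ for a constant $c>0$, then $\mathbb E_{\Pi_I}|\mathcal C|\le2w$ for small $\alpha$.

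*Proof.* On $G$, a task with $|b|\le u$ is always covered. A task with $b>u$ is missed only if $\bar X+r<\theta$, which has probability $a$. The case $b<-u$ is symmetric, and $G$ is independent of the target. This gives the first statement.

On $G$, the length is $2r+(u-r-D)_++(u-r+D)_+$. Since $u-r=-\delta w+w^{-2}$, the last two terms have expectation $O(e^{-c'L})$ for some $c'>0$. Off $G$, the length is $O(w)$. The expected length is thus at most $2w-2w^{-2}+o(w^{-2})$. ∎

*A maximum gate.* Let $G=\{\max_j|Y_j|\le yw\}$ for a fixed $y>0$. A task with $|b|>u$ has $|Y_j|>yw$ with probability at least
$$
p=\bar\Phi\big(\sqrt N(y-1+\delta)w\big).
$$
Hence $\eta\,\mathbb P_\Pi(G)\le\eta e^{-\eta pJ}\le1/(epJ)$. By Claim 1, the procedure is valid with
$$
J=\Big\lceil\frac a{(1-\varepsilon)\,e\,p\,\alpha}\Big\rceil .
$$
Moreover, $\mathbb P_{\Pi_I}(G^c)\le2J\bar\Phi(\sqrt M\,yw)=Je^{-(My^2+o(1))L}$.

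If $m<M$, choose $\delta<1/2$ with $M(1-2\delta)^2>m$, and take $y=1-2\delta$. Then $p\to1$ and $J=e^{(m+o(1))L}$, so Claim 1 gives the required length. Letting $\varepsilon\downarrow0$ proves the upper bound in part 1.

If $M\le m<I$, take $y$ slightly above $y_m$, so that $h(y)>m$. Choose $\delta$ small enough that $m+N(y-1+\delta)^2<My^2$. By (1),
$$
J=\exp\{(m+N(y-1+\delta)^2+o(1))L\},
$$
and Claim 1 again applies. As $y\downarrow y_m$ and $\delta\downarrow0$, the coefficient of $L$ tends to $m+N(y_m-1)^2=My_m^2$. This proves the upper bound in part 2 and the general upper bound in part 3.

*A counting gate.* Suppose $I=\infty$ and $m>3N$. Take $\varepsilon=1/2$ and define
$$
p(b)=\mathbb P\big(|b+Z/\sqrt N|>2w\big),\qquad\eta_0=\frac\alpha{2a},\qquad\Delta=\eta_0\big(p(u)-p(0)\big).
$$
By (1), $p(0)=e^{-(4N+o(1))L}$ and $\Delta=e^{-(m+N(1+\delta)^2+o(1))L}$. In particular $\Delta=o(p(0))$. Let
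$$
J=\Big\lceil\frac{8(p(0)+\Delta)}{\Delta^2}\log\frac2\alpha\Big\rceil,\qquad G=\Big\{\#\{j:|Y_j|>2w\}\le J\big(p(0)+\Delta/2\big)\Big\}.
$$

If $\eta\le\eta_0$, Claim 1 bounds the miscoverage by $\alpha$. If $\eta>\eta_0$, each task is counted with probability at least $p(0)+\Delta$, because $p(b)$ increases in $|b|$. The Chernoff bound then gives
$$
\mathbb P_\Pi(G)\le\exp\Big\{-\frac{J\Delta^2}{8(p(0)+\Delta)}\Big\}\le\frac\alpha2,
$$
so the miscoverage is again at most $\alpha$.

Under $\Pi_\infty$ each task is counted with probability $p(0)$, and the upper-tail Chernoff bound gives $\mathbb P(G^c)\le\alpha/2$. Claim 1 yields the required length. Finally,
$$
J=\exp\{(2m+2N(1+\delta)^2-4N+o(1))L\}.
$$
Letting $\delta\downarrow0$ gives the coefficient $2m-2N$, which matches the lower bound in part 3.

#### Lower bounds

Since $\mathbb E(x+Z)_+\ge x$, Theorem 1 shows that expected length at most $2w$ forces $z(\kappa_J\alpha)\le\sqrt n\,w$. Hence $J^*+1\ge\bar\Phi(\sqrt n\,w)/(e\alpha)$, which completes part 1.

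For parts 2 and 3, define
$$
B=\min_{y\ge1}F(y),\qquad F(y)=m+N(y-1)^2+(m-h(y))_+ .
$$

**Claim 2.** $J^*\ge e^{(B-o(1))L}$.

*Proof.* Fix $B'<B$ and consider any valid procedure with $J\le e^{B'L}$. For a small $\delta>0$, put
$$
m'=m+n-n(1+2\delta)^2>0,\qquad\eta=e^{-m'L}.
$$
For $|v|\le1+\delta$, let $\Pi^v$ be the population with $b=vw$ and the same law of $\mu$ as under $\Pi_I$. Let $\tilde\Pi=(1-\eta)\Pi_I+\eta\Pi^v$. Under these populations, the synthetic means and the sample residuals have the same law and are independent of the $Y_j$ and $D$. Likelihood ratios therefore depend only on the $Y_j$ and $D$. All estimates below are uniform in $v$.

*Step 1: the history cannot distinguish $\tilde\Pi$ from $\Pi_I$.* Let $f$ and $g$ be the densities of $\mathcal N(0,1/M)$ and $\mathcal N(vw,1/N)$. Use $(\sqrt x-\sqrt{x'})^2\le\min\{|x-x'|,(x-x')^2/x\}$, and split the integral according to whether $g\le f$. This gives
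$$
\mathsf H^2:=\int\Big(\sqrt f-\sqrt{(1-\eta)f+\eta g}\Big)^2\le\eta^2+\int\min\{\eta g,\ \eta^2g^2/f\}.
$$
At the point $yw$, the last integrand is at most a constant times $e^{-LF_v(y)}$, where
$$
F_v(y)=m'+N(y-v)^2+\big(m'+N(y-v)^2-My^2\big)_+ .
$$

Let $B_\delta$ be the minimum of $F_v(y)$ over $y\in\mathbb R$ and $|v|\le1+\delta$. For a given value of $|y-v|$, the function is smallest when $v=1+\delta$ and $y\ge v$. The minimization can be restricted to a compact set, so $B_\delta\to B$ as $\delta\to0$. Fix $\delta$ with $B_\delta>B'$.

We have $B_\delta\le F_v(v)\le2m'$, so $\eta^2\le e^{-B_\delta L}$. For $L\ge1$ we also have $LF_v(y)\ge(L-1)B_\delta+N(y-v)^2$. Hence $\mathsf H^2=O(we^{-B_\delta L})$. The total variation distance between the two laws of the history is at most $\sqrt{J\mathsf H^2}=o(1)$.

*Step 2: the target data cannot exclude $\mu+vw$.* Let $A=\{\mu+vw\notin\mathcal C\}$. Write $\mathbb P_{\Pi,\Pi'}$ for the law with history from $\Pi$ and target from $\Pi'$. Validity at $\tilde\Pi$ gives
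$$
\mathbb P_{\tilde\Pi,\Pi^v}(A)\le\alpha/\eta=e^{-(n(1+2\delta)^2+o(1))L}.
$$
On $\{|D|\le\sqrt w\}$, the density of $D$ under $\Pi_I$ divided by its density under $\Pi^v$ is at most
$$
\exp\big\{n\big((1+\delta)w+\sqrt w\big)^2/2\big\}=e^{(n(1+\delta)^2+o(1))L}.
$$
Since $\mathbb P_{\Pi_I}(|D|>\sqrt w)\to0$, it follows that $\mathbb P_{\tilde\Pi,\Pi_I}(A)\to0$. By Step 1, $\mathbb P_{\Pi_I,\Pi_I}(A)\to0$ as well.

Integrating over $v$ gives $\mathbb E_{\Pi_I}|\mathcal C|\ge2(1+\delta)w(1-o(1))$, which exceeds $2w$ for small $\alpha$. ∎

It remains to evaluate $B$. Let $\tilde F(y)=2m+2N(y-1)^2-My^2$. Then $F\ge\tilde F$, with equality wherever $h(y)\le m$. The convex quadratic $\tilde F$ is minimized at $y^\circ=2N/(2N-M)$, and $h(y^\circ)=m_1$.

If $M\le m\le m_1$, then $y_m\le y^\circ$. So $F=\tilde F$ decreases on $[1,y_m]$. For $y\ge y_m$ we have $F(y)\ge m+N(y_m-1)^2=F(y_m)$. Thus $B=My_m^2$.

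If $m>m_1$, then $F(y^\circ)=\tilde F(y^\circ)$. Thus $B=\tilde F(y^\circ)=2m-2MN/(2N-M)$.

By (1), $e^{BL}=\alpha^{-B/(n+m)+o(1)}$, which completes the proof. ∎

### A.5 Proof of Theorem 3

Condition on all tasks and the historical data. The rank $\ell=\ell(\theta_\psi)$ is then fixed, while $\mathcal D_n$ is an i.i.d. sample from $P_\psi$. The conditional miscoverage is at most $a_\ell\le a_0$. This proves the task-conditional statement, and it remains to show that $\mathbb Ea_\ell\le\alpha$.

Let $S_0$ and $S_1,\dots,S_J$ be the scores of the true parameters of the target and historical tasks. Let $\rho=\#\{j\ge1:S_j\ge S_0\}$. By exchangeability, $\rho$ stochastically dominates the uniform law on $\{0,\dots,J\}$.

Whenever $\mathcal C_j^{\rm ref}$ covers its parameter, $R_j\ge S_j$. Given the tasks, these coverage events are independent and each has probability at least $1-\gamma$. So, conditionally on the tasks, $\ell$ stochastically dominates $\mathrm{Bin}(\rho,1-\gamma)$. Since $a_l$ decreases in $l$,
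$$
\mathbb Ea_\ell\le\frac1{J+1}\sum_{l=0}^Ja_l\sum_{r=0}^\infty\mathbb P\big(\mathrm{Bin}(r,1-\gamma)=l\big)=\frac{\sum_{l=0}^Ja_l}{(J+1)(1-\gamma)}=\alpha .
$$
The inner sum equals $1/(1-\gamma)$ because it is the expected time that a Bernoulli counting process spends at $l$.

With finite synthetic samples, the same proof applies after adding them to the conditioning. ∎

### A.6 Proof of Theorem 4

Fix $t\in(0,t^*)$ and put $m=nt/(1-t)$. Define $w$, $L$, $Y_j$ and $D$ as in Appendix A.4. Then $m<M$ and $m<\beta(n+m)$. Choose $c>0$ with $m+3c<\min\{M,\beta(n+m)\}$.

We have $R_j=|Y_j|+z(\gamma/2)/\sqrt N$, and $Y_j$ is sub-Gaussian with variance proxy $1/M$. Hence $\mathbb P(R_j\ge w)\le e^{-(M+o(1))L}$. By (1), $J=e^{(\beta(n+m)+o(1))L}$. The count $S=\#\{j:R_j\ge w\}$ therefore satisfies
$$
\mathbb E\,\frac{1+S}{J+1}\le e^{-(m+3c)L}
$$
for small $\alpha$. By Markov's inequality, $(1+S)/(J+1)\le e^{-(m+2c)L}$ outside an event of probability $e^{-cL}$. Since $H_{J+1}=O(L)$, outside that event
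$$
a_S\ge e^{(-n+2c-o(1))L}\ge2\bar\Phi(\sqrt n\,w).
$$

Every $\vartheta$ with $|\vartheta-\mu|\ge w$ has $\ell(\vartheta)\le S$. It can then belong to $\mathcal C$ only if $|\vartheta-\bar X|\le w$. Thus
$$
\mathcal C\subseteq[\mu-w,\mu+w]\cup[\bar X-w,\bar X+w],
$$
and $|\mathcal C|\le2w+|D|$. On the exceptional event, $\mathcal C\subseteq\mathcal C_{a_J}$, which has length $O(w)$. So $\mathbb E|\mathcal C|\le2w+O(1)$. Letting $t\uparrow t^*$ proves the upper bound.

For $\beta<1$ we have $z(\kappa_J\alpha)=(1+o(1))\sqrt{1-\beta}\,z(\alpha/2)$. The lower bound now follows from Theorem 1. ∎

### A.7 Proof of Corollary 1

For part 1, let $A=\{\theta(Q_\psi)\notin\mathcal C\}$. If the target's real samples are drawn from $Q_\psi$, Lemma 1 bounds the probability of $A$ by $\kappa_J\alpha\le2e\cdot e^{-(1-\beta)cn}$. Put $x_n=(1-\beta)cn-\sqrt n$. A change of measure gives
$$
\mathbb P_\Pi(A)\le e^{x_n}\kappa_J\alpha+\mathbb P_\Pi\Big(\sum_{i=1}^n\log\frac{dP_\psi}{dQ_\psi}(X_i)>x_n\Big).
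$$
The first term tends to zero. So does the second, by the law of large numbers given $\psi$ and dominated convergence.

For part 2, the sets $\mathcal C_a$ have the required coverage because
$$
\mathbb P\big(\mathrm{KL}(\hat P_n\|P)>x\big)\le(n+1)^de^{-nx}
$$
(Cover and Thomas, 2006, Theorem 11.2.1). With probability tending to one, $\ell(\vartheta_\psi)=0$. Since $H_{J+1}=O(n)$, we have $\log(1/a_0)+d\log(n+1)=((1-\beta)c+o(1))n$.

The set $\{Q:\theta(Q)=\vartheta_\psi\}$ is compact and $\mathrm{KL}$ is jointly lower semicontinuous. The map $P\mapsto\inf_{Q:\theta(Q)=\vartheta_\psi}\mathrm{KL}(P\|Q)$ is therefore lower semicontinuous. Since $\hat P_n\to P_\psi$ almost surely, $\vartheta_\psi\notin\mathcal C_{a_0}$ for all large $n$, almost surely. ∎
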